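# A short proof of class-collapsing for margin-based losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based losses ask only that samples of one class be closer to each other than to the other samples, so with clean labels a class may keep several modes. Levi, Xiao, Wang and Darrell showed that label noise removes this freedom: an optimal embedding sends each class to a single point. We prove their theorem for the triplet loss with one termwise inequality, which replaces the hinge by a linear function whose sum does not depend on the embedding. The proof identifies all minimizers and does not need classes of equal size. We also give a short proof for the margin loss, and show that an independence convention implicit in the original argument cannot be dropped.

## 1 Introduction

Metric learning looks for an embedding in which distance reflects class membership. The triplet loss [2] and the margin loss [3] stop penalizing a tuple once it is separated by a margin, and so they appear to leave the inner structure of a class free. Levi et al. [1] showed that under label noise the minimizers of both losses collapse every class.

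In this work we give a simpler proof of their result. The expected triplet loss is a weighted sum $\sum w_{ijk}(D_{ij}-D_{ik}+\alpha)_+$. We lower each weight to $\min(w_{ijk},w_{ikj})$ and drop the hinge. All distances then cancel, leaving a constant lower bound. A regular simplex with one class at each vertex attains the bound, and the equality conditions say that every minimizer is such a simplex.

We complement the proof with a study of how the noise acts on a sample that occurs twice in a tuple. This part explains the hypotheses and is not used in proving the theorems.

## 2 Related Work

**Class-collapsing.** The only earlier proof that we know is in [1, Appendix A]. It expands the triplet objective over pairs of label values and groups each triplet with the one obtained by exchanging positive and negative. It then evaluates the grouped terms in four cases, restricts to the region where both hinges are linear, and finishes with three cases of class membership. The exchange is their idea and we keep it. Our argument needs neither the expansion, the restriction, nor the two case analyses. Jiang et al. [7] prove that the simplex is optimal for a general family of convex contrastive losses, also by exhibiting an attained lower bound. Their embeddings are confined to the unit ball, whereas ours are unconstrained.

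**Noisy labels.** The linear, or "unhinged", loss is a known tool under symmetric noise [5], and Le and Odobez [6] use it to study the noise tolerance of embedding losses. Closest to our inequality is the work of Charoenphakdee et al. [4, Theorem 1]. They split a corrupted ranking risk into a multiple of the clean risk and symmetric terms, and they note that for the hinge the symmetrized loss is constant on a bounded interval. Our inequality rests on a splitting of the same kind, which we use to determine the minimizers. For the margin loss we minimize pair by pair, as [1] does, using the classical description of the minimizer of an expected hinge [8]. The proofs below do not rely on any of these results.

## 3 Preliminaries

Let $X=\{x_1,\dots,x_n\}$ be partitioned into nonempty classes $A_1,\dots,A_t$, with $t\ge2$, and let $y_i$ be the class of $x_i$. An embedding is any map $f:X\to\mathbb R^m$. Fix a margin $\alpha>0$.

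**Notation:** We write $(z)_+=\max(z,0)$ and
$$\delta_{ij}=\mathbf 1_{y_i=y_j},\qquad D_{ij}=\|f(x_i)-f(x_j)\|^2,\qquad z_{ijk}=D_{ij}-D_{ik}+\alpha .$$
A triplet $(i,j,k)$ is *clean* if $y_i=y_j\ne y_k$. Unless stated otherwise, sums run over all indices, with repetitions allowed.

The triplet loss of $(i,j,k)$ is $\delta_{ij}(1-\delta_{ik})(z_{ijk})_+$, and $\mathbb O_{trip}(f)$ is its average over all triplets. The main text of [1] has $D_{jk}$ in place of $D_{ik}$. Exchanging $i$ and $j$ shows that this gives the same objective, with or without noise.

The margin loss has additional variables $\beta\in\mathbb R^n$. Put
$$\ell_s(z)=s\,(\alpha+z)_++(1-s)(\alpha-z)_+ .$$
The loss of the pair $(i,j)$ is $\ell_{\delta_{ij}}(D_{ij}-\beta_i)$.

## 4 Class-collapsing

An embedding *collapses* a class if it is constant on that class.

### 4.1 Optimal solutions with clean labels

**Definition 1.** For $\gamma\ge0$, an embedding is a *$\gamma$-simplex* if $D_{ij}=\gamma(1-\delta_{ij})$ for all $i,j$.

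A $\gamma$-simplex collapses every class. One exists whenever $m\ge t-1$: place the classes at the vertices of a regular simplex with edge length $\sqrt\gamma$.

The objective $\mathbb O_{trip}$ vanishes exactly when $D_{ij}+\alpha\le D_{ik}$ on all clean triplets. Classes of any shape satisfy this if they are far enough apart. As we will see, noise adds the requirement $D_{ik}\le\alpha$, which leaves only $D_{ij}=0$.

### 4.2 Analysis with noisy labels

Let $\frac12<p<1$ and $q=\frac{1-p}{t-1}$. The noisy labels $Y_1,\dots,Y_n$ are independent, and
$$\mathbb P(Y_i=r)=q+(p-q)\mathbf 1_{y_i=r},\qquad r=1,\dots,t.$$

The proof in [1] treats the labels in a tuple as independent for every tuple, including those with a repeated index. To make this convention explicit, let $Y'$ and $Y''$ be independent copies of $Y$, and put
$$w_{ijk}=\mathbb P(Y_i=Y'_j\ne Y''_k),\qquad s_{ij}=\mathbb P(Y_i=Y'_j).$$
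The expected objectives are
$$\mathbb E\mathbb O_{trip}(f)=\frac1{n^3}\sum_{i,j,k}w_{ijk}(z_{ijk})_+,\qquad \mathbb E\mathbb O_{margin}(f,\beta)=\frac1{n^2}\sum_{i,j}\ell_{s_{ij}}(D_{ij}-\beta_i).$$
Both of the following theorems are proved in Appendix A.

**Theorem 1.** *Let $m\ge t-1$. The minimizers of $\mathbb E\mathbb O_{trip}$ are exactly the $\alpha$-simplices. In particular, every minimizer collapses every class.*

**Theorem 2.** *Let $m\ge t-1$ and $a:=p^2+(t-1)q^2\ne\frac12$. If $(f,\beta)$ minimizes $\mathbb E\mathbb O_{margin}$, then $f$ collapses every class.*

Levi et al. present their theorems for two labels. In that case both conditions hold automatically, since $m\ge1$ and $a=p^2+(1-p)^2>\frac12$.

For more labels, the condition $m\ge t-1$ is implicit in their proofs, which end with $t$ equidistant points in $\mathbb R^m$. We make no claim when $m<t-1$. The condition $a\ne\frac12$ cannot be removed, as the remark after the proof of Theorem 2 shows.

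### 4.3 A single draw of the labels

The model in [1] can also be read with one label per sample, so that $Y=Y'=Y''$. This changes only the terms with a repeated index, but the change matters. In Appendix B we show that under this reading both theorems are false for $m\ge n-1$, already with two classes (Claims 1 and 3). We also show that the conclusions return when $m\ge t-1$ is fixed and $n$ is large, assuming $a>\frac12$ for the margin loss (Claims 2 and 3).

## 5 Conclusion

Class-collapsing for the noisy triplet loss is the equality case of one linear lower bound. The clean part of the loss separates the classes by the margin, and the part that is symmetric in positive and negative bounds all squared distances by the same margin. We leave open what happens with more than $m+1$ classes.

## Appendix

### A: Proofs of Theorems 1 and 2

Summing $\mathbb P(Y_i=r)\,\mathbb P(Y'_j=r)$ over $r$ gives
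$$s_{ij}=b+(p-q)^2\delta_{ij},\qquad b=tq^2+2q(p-q)=\frac{1-(p-q)^2}{t}.\tag{1}$$

**Theorem 1.** *Let $m\ge t-1$. The minimizers of $\mathbb E\mathbb O_{trip}$ are exactly the $\alpha$-simplices.*

*Proof.* The numbers $u_{ijk}=\min(w_{ijk},w_{ikj})$ are positive and symmetric in $j,k$, while $D_{ij}-D_{ik}$ is antisymmetric. Hence
$$\sum_{i,j,k} w_{ijk}(z_{ijk})_+\ \ge\ \sum_{i,j,k} u_{ijk}\,z_{ijk}\ =\ \alpha\sum_{i,j,k} u_{ijk},\tag{2}$$
and the right side does not depend on $f$.

Since $w_{ijk}=s_{ij}-\mathbb P(Y_i=Y'_j=Y''_k)$, we have $w_{ijk}-w_{ikj}=s_{ij}-s_{ik}$. By (1), $w_{ijk}>u_{ijk}$ exactly on the clean triplets. So equality holds in (2) if and only if
$$z_{ijk}\ge0\ \text{ on all triplets},\qquad z_{ijk}=0\ \text{ on clean triplets}.$$

An $\alpha$-simplex exists and has $z_{ijk}=\alpha(1-\delta_{ij}+\delta_{ik})$, so it attains equality. It is therefore a minimizer, and every minimizer attains equality too. For a minimizer and any $y_i=y_j\ne y_k$, the equation $z_{iik}=0$ gives $D_{ik}=\alpha$, and then $z_{ijk}=0$ gives $D_{ij}=0$. ∎

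**Remark:** The slack in one term of (2) is
$$E_{ijk}=(p-q)^2\delta_{ij}(1-\delta_{ik})(z_{ijk})_++u_{ijk}(-z_{ijk})_+ .\tag{3}$$
Up to a constant, the noisy objective is therefore $(p-q)^2\,\mathbb O_{trip}$ plus a penalty that vanishes exactly when all $D_{ik}\le\alpha$.

**Theorem 2.** *Let $m\ge t-1$ and $a\ne\frac12$. If $(f,\beta)$ minimizes $\mathbb E\mathbb O_{margin}$, then $f$ collapses every class.*

*Proof.* The function $\ell_s$ has successive slopes $s-1$, $2s-1$, $s$, with breaks at $\pm\alpha$. For $s\in(0,1)\setminus\{\frac12\}$, its unique minimizer is thus $\alpha\operatorname{sign}(1-2s)$.

Across classes, $s_{ij}=b<\frac12$ and this minimizer is $\alpha$. Within a class, $s_{ij}=a$ and it is $\sigma:=\alpha\operatorname{sign}(1-2a)$. An $(\alpha-\sigma)$-simplex with all $\beta_i=-\sigma$ minimizes all terms at once, so every minimizer does. For $y_i=y_j$ we get $D_{ij}-\beta_i=\sigma=D_{ii}-\beta_i$, that is, $D_{ij}=0$. ∎

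**Remark:** The value $a=\frac12$ occurs, for example, at $t=3$ and $p=\frac23$. Then $\ell_a$ is minimal on all of $[-\alpha,\alpha]$. If $m\ge t$, take $t+1$ points at mutual squared distance $2\alpha$. Split one class between two of them, and give each other class its own point. With all $\beta_i=\alpha$ every term is minimal, although the split class is not collapsed.

### B: Class-collapsing with a single draw of the labels

In this appendix $Y=Y'=Y''$, and we denote the resulting expected objectives by $\widehat{\mathbb O}_{trip}$ and $\widehat{\mathbb O}_{margin}$. We assume that $m\ge t-1$ and that all classes have size $N=n/t\ge2$. The symbols $s$, $u$ and $E$ keep their earlier values.

Triplets of distinct indices keep their weights, and the set of these triplets is closed under exchanging $j$ and $k$. A triplet with $k\in\{i,j\}$ now has weight $0$, and $(i,i,k)$ with $i\ne k$ has weight $1-s_{ik}$. The cancellation in (2) gives
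$$n^3\,\widehat{\mathbb O}_{trip}(f)=\text{const}+\sum_{i,j,k\text{ distinct}}E_{ijk}+\sum_{i\ne k}(1-s_{ik})(\alpha-D_{ik})_+ .\tag{4}$$

For $\rho\ge0$ and $\gamma>0$, define
$$g_{\rho,\gamma}(x_i)=\big(\sqrt{\rho/2}\;e_i,\ \sqrt{\gamma/2}\;e_{y_i}\big)\in\mathbb R^n\times\mathbb R^t,$$
where the $e$'s are standard basis vectors. This map has $D_{ij}=\rho+\gamma(1-\delta_{ij})$ for $i\ne j$. If $\rho>0$, its $n$ points are affinely independent, so these distances can be realized in $\mathbb R^m$ exactly when $m\ge n-1$.

**Claim 1.** *If $m\ge n-1$, then $\widehat{\mathbb O}_{trip}$ attains its minimum, and every minimizer is injective.*

*Proof.* On triplets of distinct indices, $g_{\alpha,\alpha}$ has the same values $z_{ijk}$ as an $\alpha$-simplex. It also has $D_{ik}\ge\alpha$ for $i\ne k$. Both nonnegative sums in (4) thus vanish for it, and hence for every minimizer. The vanishing of the second sum forces $D_{ik}\ge\alpha$ for all $i\ne k$. ∎

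**Claim 2.** *Let $\lambda=\min\{(p-q)^2,\,p^2q\}$. If $N\ge m+2$ and $\lambda(n-N)>3(m+2)^2$, then every minimizer of $\widehat{\mathbb O}_{trip}$ collapses every class.*

*Proof.* Let $W=\sum_{i,j}\delta_{ij}D_{ij}$, and let $T$ be the sum of $|z_{ijk}|$ over the clean triplets with $i\ne j$.

On a clean triplet $u_{ijk}=w_{ikj}\ge p^2q$, by considering the event that $x_i$ receives the label $y_k$ and the other two labels are correct. So (3) gives $E_{ijk}\ge\lambda|z_{ijk}|$ there. Comparing $f$ with an $\alpha$-simplex $f^*$ in (4), we obtain
$$n^3\big(\widehat{\mathbb O}_{trip}(f)-\widehat{\mathbb O}_{trip}(f^*)\big)\ge\lambda T-W.\tag{5}$$

Fix a set $S$ of $m+2$ indices from one class and an index $k$ outside that class. Put $Z=\sum_{i\ne j\in S}|z_{ijk}|$. Any $m+2$ points of $\mathbb R^m$ are affinely dependent, so there is a unit vector $(v_i)_{i\in S}$ with $\sum v_i=0$ and $\sum v_if(x_i)=0$. Then
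$$\sum_{i,j\in S}v_iv_jz_{ijk}=-2\Big\|\sum_{i\in S}v_if(x_i)\Big\|^2=0 .$$
It follows that $\sum_{i\in S}v_i^2z_{iik}\ge-Z$, so $z_{llk}\ge-Z$ for some $l\in S$. For distinct $i,j\in S$ we now have
$$z_{iik}=z_{llk}+z_{ilk}-z_{lik}\ge-2Z,\qquad D_{ij}=z_{ijk}-z_{iik}\le3Z .$$
Thus $\sum_{i\ne j\in S}D_{ij}\le3(m+2)^2Z$.

Sum this over all $S$ in the class. Each pair of distinct indices lies in the same number of sets $S$, so that number cancels. Summing also over $k$ and over the classes gives $(n-N)W\le3(m+2)^2\,T$. If $W>0$, the right side of (5) is therefore positive, and $f$ is not a minimizer. ∎

**Claim 3.** *Let $a>\frac12$. Every minimizer of $\widehat{\mathbb O}_{margin}$ collapses every class if and only if $m\le n-2$.*

*Proof.* The terms with $i\ne j$ are those of Theorem 2, and the term $(i,i)$ is now $(\alpha-\beta_i)_+$. A $2\alpha$-simplex with all $\beta_i=\alpha$ minimizes every term. Hence the minimizers are exactly the pairs $(f,\beta)$ with
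$$\beta_i\ge\alpha,\qquad D_{ij}=\beta_i-\alpha+2\alpha(1-\delta_{ij})\quad(i\ne j).$$
Since $D_{ij}=D_{ji}$, all $\beta_i$ equal a common value $\alpha+\rho$ with $\rho\ge0$, and $f$ has the distances of $g_{\rho,2\alpha}$. The classes are collapsed exactly when $\rho=0$, and $\rho>0$ is possible exactly when $m\ge n-1$. ∎
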